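# The Integrality Gap for Upper Degree-Constrained Partial Orientations Is 5/4

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a multigraph with upper bounds on the in-degree and out-degree of each vertex, we want to orient the largest possible number of edges. Gabow [7] placed the integrality gap of the natural linear program for this problem between $5/4$ and $4/3$. We prove that the gap is exactly $5/4$. The result is for the unweighted problem, with arbitrary degree bounds. The proof is a deterministic polynomial-time algorithm that turns any fractional solution into a partial orientation with at least $4/5$ of its value.

## 1 Introduction

Let $G=(V,E)$ be an undirected graph, with parallel edges allowed but no loops. Each vertex $v$ has nonnegative integer bounds $\mathrm{in}(v)$ and $\mathrm{out}(v)$. A *partial orientation* directs some of the edges. It is *feasible* if at most $\mathrm{in}(v)$ arcs enter and at most $\mathrm{out}(v)$ arcs leave each vertex $v$. The task is to find a feasible partial orientation with the most edges.

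The problem comes from a two-day timetable [7]. A vertex is a subject taught on both days, and its bounds are the two room sizes. An edge is a student who needs two subjects, in either order. If students could be scheduled fractionally the problem would be a linear program. We ask how much of that fractional schedule can always be realized.

### Previous Work

Hakimi [8] and Frank and Gyárfás [6] characterize the graphs whose edges can all be oriented within given degree bounds. These theorems belong to network flow theory, and the corresponding linear programs are integral. Partial orientation is harder. Gabow [7] introduced the problem and proved it MAXSNP-hard. He gave an iterated rounding algorithm with ratio $3/4$, and an instance with integrality gap $5/4$. He left open whether better rounding is possible. To our knowledge his bounds of $5/4$ and $4/3$ on the gap have not been improved.

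The problem is a special case of 3-dimensional matching, whose standard linear program has gap 2 [2]. Cygan and Kociumaka [4], building on local search for set packing [3], obtain approximation ratio $4/5-\epsilon$ for every fixed $\epsilon>0$. They compare a local optimum with an integral optimum, so their analysis does not bound the integrality gap.

Our proof borrows three ideas. Passing from a fractional solution to a half-integral one, which may overuse some edges, goes back to work on the maximum asymmetric traveling salesman problem and on cycle covers [9, 1]. Splitting a vertex into pieces with bounds 0 or 1 is used in [4]. The choice of signs at the end of Section 2 is the usual matching argument for large cuts, in the spirit of Edwards [5].

### Our Results

Write (LP) for the natural relaxation, stated in Section 2.1, and $|x|$ for the value of a solution $x$.

**Theorem 1.1** *Given any instance and any feasible solution $x$ to (LP), a feasible partial orientation with at least $\frac45|x|$ edges can be found in deterministic polynomial time.*

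With the example of [7] this shows that the integrality gap is exactly $5/4$. It also removes the $\epsilon$ from the ratio of [4], and certifies the ratio against the linear program. No algorithm can guarantee a larger fraction of $|x|$. We make no claim for weighted edges, nor that $4/5$ is the best ratio achievable against the integral optimum.

The algorithm does not iterate over basic solutions. One flow decomposition rounds all of $x$ to multiples of $1/2$, at the price of giving some edges total value $3/2$. Removing the excess leaves unused capacity, and we show that this capacity is worth exactly enough to repay the loss.

Section 2 rounds half-integral solutions and shows how to collect credit for unused capacity. Section 3 reduces an arbitrary solution to that case. Section 4 recalls the matching lower bound.

An edge $(v,w)$ has two arcs, $vw$ and $wv$. Parallel edges have separate arcs and are listed separately in the input. We may assume that no bound exceeds the degree of its vertex. Reversing all arcs exchanges the two kinds of bound, and "by symmetry" refers to this operation.

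## 2 The Basic Algorithm

### 2.1 Approach

The relaxation (LP) has a variable for each arc:

$$\begin{array}{lll}
\text{maximize} & |x|=\sum_{(v,w)\in E}(x_{vw}+x_{wv}) & \\
\text{subject to} & x_{vw}+x_{wv}\le 1 & (v,w)\in E\\
& \sum_{(v,w)\in E}x_{vw}\le \mathrm{out}(v) & v\in V\\
& \sum_{(v,w)\in E}x_{wv}\le \mathrm{in}(v) & v\in V\\
& x\ge 0. &
\end{array}$$

A vertex $v$ has two *opposite ports*: $v^+$ with bound $\mathrm{out}(v)$, and $v^-$ with bound $\mathrm{in}(v)$. Arc $vw$ uses ports $v^+$ and $w^-$.

A *half orientation* is a feasible solution with values in $\{0,\frac12,1\}$. An edge of its support is *full* if one arc has value 1, *double* if both arcs have value $\frac12$, and *single* otherwise. We identify a full or single edge with its positive arc.

A *layout* of a half orientation consists of the following seats, nodes and marks.

**Seats.** A port with bound $b$ has $b$ *seats*, and each seat has two places. A full arc fills one seat at each of its ports. An arc of value $\frac12$ takes one place at each of its ports. An unused place is a *vacancy*. A seat with two vacancies is *empty*. A seat with one single and one vacancy is a *tip*.

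**Nodes.** A *node* is a pair of seats at opposite ports of one vertex; each is the *partner* of the other. Nodes are disjoint and contain no full arcs. The two places that a double edge takes at a vertex must lie in one node. A node is *inner*, an *end*, or *plain* according as it contains two, one or no double edges. The double edges join nodes together, and we require that they form paths, called *chains*. An end is *open* if it contains exactly one single. A *hub* is a seat that holds two singles and has an empty partner.

**Marks.** Any tip may be marked. A chain may be marked if it has just one edge, and some arc of that edge has a vacancy in both of its seats.

Each hub and each marked chain earns 2 *credits*. Each open end and each marked tip earns 1 credit. The *weight* of the layout is

$$W=10\,(\#\text{full edges})+8\,(\#\text{double edges})+4\,(\#\text{singles})+\text{credits}. \tag{1}$$

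Even without credits, $W$ is at least 8 times the value of the half orientation. Our aim is to orient $W/10$ edges.

Regard the singles as the edges of a graph on the seats. This graph is bipartite and has maximum degree 2. Its nontrivial components are called *strings*. A string is either an even cycle or a path, and each extreme seat of a path is a tip or a seat of an end.

A string is *tight* if it is a path $s_0,s_1,\dots,s_{2j}$ in which $s_0$ and $s_{2j}$ are tips and $s_1,s_3,\dots,s_{2j-1}$ are hubs. The singles and hubs of such a string already weigh $10j$. The string supplies only $j$ edges, so it cannot pay for marks on its tips.

Call a layout *reduced* if it satisfies three conditions.

- (R1) No single joins a hub to another hub or to a seat of an end.
- (R2) No tight string has a marked tip.
- (R3) A chain with a vacancy in one of its ends has just one edge.

### 2.2 Rounding a Reduced Layout

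To *dissolve* a node means to stop regarding its two seats as a node.

**Lemma 2.1** *From a reduced layout of weight $W$ we can find, in polynomial time, a feasible partial orientation with at least $W/10$ edges.*

**Proof:** The partners of hubs are not needed here. So in this proof a hub is simply a designated seat holding two singles.

We first simplify some chains. Suppose a chain has one edge, and an arc of that edge has a vacancy in both its seats. This includes every marked chain. Make that arc full and dissolve the two ends. The single of an open end now lies in a tip, which we mark. The weight does not decrease. By (R1) the seat next to a new tip is not a hub, so no new tight string arises.

Next suppose a remaining chain has two open ends. By (R3) it is one edge $(u,v)$. Its two vacancies are on the same side, say at $u^+$ and $v^+$. Dissolve its ends, and discard the two seats with vacancies, lowering $\mathrm{out}(u)$ and $\mathrm{out}(v)$ by 1. Replace $(u,v)$ by singles $pu$ and $pv$, where $p$ is a new vertex with $\mathrm{out}(p)=1$ and $\mathrm{in}(p)=0$. Designate the seat of $p$ a hub.

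This replacement preserves the weight. A solution of the new instance uses at most one of $pu,pv$, and we can substitute $vu$ or $uv$ for it. No seat at distance 1 or 2 from the new hub is a hub, so (R1) holds and the merged string is not tight.

We may now assume that no chain is marked and that each chain has at most one open end. Give each chain $C$ a sign $\xi_C=\pm1$ that selects one of its two directions, and perform this experiment.

- Keep all full arcs.
- With probability $1/5$, orient no chain. Otherwise orient every chain as a directed path, according to its sign.
- Call a seat *free* if no oriented chain uses it. In each string take a maximum matching on the free seats.

Each seat is used at most once, so the result is feasible. An oriented chain leaves exactly one seat free in each of its ends.

First let the signs be independent and uniform. A double edge is oriented with probability $4/5$, which accounts for its weight. Consider a string with $k$ singles and $h$ hubs, whose matching has expected size $\nu$. Call $10\nu-4k$ its *surplus*. The table bounds the surplus from below and, using (R1), bounds $2h$ from above.

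| String | Surplus at least | $2h$ at most |
|---|---|---|
| cycle | $k$ | $k$ |
| two tips, $k$ even | $k$ | $k$ if tight, else $k-2$ |
| two tips, $k$ odd | $k+5$ | $k-1$ |
| one tip, $k$ even | $k$ | $k-2$ |
| one tip, $k$ odd | $k+1$ | $k-1$ |
| path with no tip, $k$ even | $k-2$ | $k-2$ |
| path with no tip, $k\ge3$ odd | $k-3$ | $k-3$ |
| path with no tip, $k=1$ | $0$ | $0$ |

In the first four rows the matching always has $\lceil k/2\rceil$ edges. The other rows are checked as follows.

For odd $k$ the matching has $(k-1)/2$ edges, plus one if both extreme seats are free. With one tip this event has probability $3/5$. With no tip it has probability $2/5$ if the extreme seats belong to different chains, and $3/5$ if they belong to the two ends of one chain. It has probability $1/5$ if they belong to the same end, and then $k\ge3$ because there are no loops.

For even $k$ and no tip, the matching has $k/2-1$ edges, plus one if at least one extreme seat is free. This has probability $4/5$ for different chains and 1 for the same chain.

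By the table and (R2), every string's surplus pays for its hubs and marked tips. A string with exactly one tip has at least 1 left over. This pays for the open end, if any, of the chain that the string meets.

It remains to pay for the *needy* chains: those that have an open end and meet no string with a tip. The two ends of a needy chain hold 1 or 3 singles in total.

For a seat $s$ of an end, put $\tau_s=1$ if $s$ is free when its chain $C$ is oriented, and $\tau_s=-1$ otherwise. Thus $\tau_s$ is $\xi_C$ or $-\xi_C$. When chains are oriented, a path with no tip and extreme seats $s,s'$ contributes a constant plus
$$\tfrac14(\tau_s+\tau_{s'}\pm\tau_s\tau_{s'})$$
edges. A string with one tip contributes a constant, or a constant plus $\tau_s/2$. So for fixed signs, 10 times the expected number of oriented edges is
$$F_0+2\sum_C a_C\,\xi_C+2\sum_{\{C,D\}}b_{CD}\,\xi_C\xi_D .$$
Here the coefficients $a_C,b_{CD}$ are integers, and $a_C$ is odd when $C$ is needy. The constant $F_0$ is the value for uniform signs. We have shown that $F_0\ge W-N$, where $N$ is the number of needy chains.

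Take a maximal matching in the graph on the needy chains whose edges are the pairs with $b_{CD}\ne0$. Choose signs as follows, making all random choices independently.

- For a matched pair choose $\xi_C$ uniformly, and set $\xi_D$ so that $b_{CD}\xi_C\xi_D>0$.
- Give an unmatched needy chain the sign of $a_C$.
- Give every other chain a uniform sign.

Each matched pair and each unmatched needy chain adds at least 2 to $F_0$. All other terms have expectation 0, so the expectation is at least $W$. Conditional expectations fix the signs deterministically. We then take the better of the two outcomes of the experiment. □

## 3 The Refined Algorithm

Fix a feasible solution $x$. We may assume that the edges with both arcs positive form a forest. Indeed, on a cycle of such edges we can raise the arcs in one direction and lower those in the other, until some arc vanishes. This changes no degree and no edge total.

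### 3.1 Halving

Call an edge *lopsided* if one arc has $x>\frac12$ and the other has $x>0$. These are its *major* and *minor* arcs. For a port $P$, let $A_P$ be the set of arcs at $P$ that belong to lopsided edges. Let $B_P$ be the set of all other arcs at $P$.

The vector $2x$ is a flow in the following network. A source is joined to each out-port $P$, and $P$ is joined to two vertices representing $A_P$ and $B_P$. The in-ports are joined to a sink in the same way. Each arc of $G$ joins the two sets that contain it. Bound every network edge by the floor and the ceiling of its flow.

A flow polytope with integral bounds is integral. Any point in it can be written, in polynomial time, as a convex combination of polynomially many integral flows [10]. We thus obtain a random integral vector $y$ with $\mathbf E\,y=2x$. Each of the quantities
$$y_a,\qquad y(A_P),\qquad y(B_P),\qquad y(A_P\cup B_P)$$
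is the floor or the ceiling of its mean. In particular $y/2$ satisfies the degree constraints.

An edge that is not lopsided has total at most 2 in $y$. A lopsided edge has major value 1 or 2 and minor value 0 or 1. Call it *heavy* if its values are $(2,1)$, and *light* if they are $(1,0)$.

Deleting the minor arcs of the heavy edges from $y/2$ gives a half orientation $h_y$. In it, heavy edges are full, light edges are single, and the double edges form a forest. Each deleted arc leaves a *released* vacancy at each of its two ports. All other vacancies are *spare*.

At a vertex $v$, let $c(v)$, $d(v)$ and $n(v)$ be the numbers of heavy edges, light edges and singles. So $v$ has $c(v)$ released vacancies, and $n(v)\ge d(v)$.

Say $v$ is *short* in $y$ if $n(v)<c(v)$. Say $v$ is *rich* in $y$ if $d(v)=c(v)+1$ and $v$ is short in some other outcome of the distribution. Define the *target*
$$t(v)=\begin{cases}c(v)-1 & \text{if $v$ is short,}\\ c(v)+1&\text{if $v$ is rich,}\\ c(v)&\text{otherwise.}\end{cases}$$

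**Lemma 3.1** *(i) We have $t(v)\le n(v)$, with equality if $v$ is short.*

*(ii) $\mathbf E\,t(v)\ge \mathbf E\,c(v)$.*

*(iii) If $v$ is rich, it has a port $Q$ with a spare vacancy, such that the opposite port has a spare vacancy or carries a single or a double edge.*

**Proof:** If $v$ is on $\ell$ lopsided edges then
$$c(v)-d(v)=y(A_{v^+})+y(A_{v^-})-2\ell .$$
This has mean at most 0, and each of the two random terms is less than 1 above its own mean. So $c(v)-d(v)\le1$. Equality forces both terms to be strictly above their means.

Everything is clear if $v$ is never short. So let $v$ be short in an outcome $y^*$. In $y^*$ we have $n(v)=d(v)=c(v)-1$, so every single at $v$ is light. This applies to every outcome where $v$ is short, and (i) follows.

Both terms are rounded up in $y^*$. Hence $c(v)-d(v)$ always lies in $\{-1,0,1\}$, and it is $-1$ exactly when both terms are rounded down. Its mean is at most 0, so $v$ is rich at least as often as it is short. This is (ii).

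For (iii), note that $v$ has an even number of places, and that a full or double edge takes two of them. In $y^*$ the number $n(v)+c(v)$ is odd. So some port $Q$ of $v$ has a spare vacancy in $y^*$.

Let $v$ be rich in $y$. At both ports $P$ of $v$ we have
$$y(A_P)=y^*(A_P)-1,\qquad y(B_P)\le y^*(B_P)+1 .$$
So $Q$ has a spare vacancy in $y$.

Suppose the opposite port $P$ has none. Then $y(B_P)>y^*(B_P)$, so some $a\in B_P$ has $y_a=y^*_a+1$. If $y_a=2$ then $x_a>\frac12$, and the reverse of $a$ has $x=0$. This makes $a$ a single of $y^*$ that is not light, a contradiction. Thus $y_a=1$, and $a$ belongs to a single or double edge of $h_y$. □

### 3.2 The Initial Layout

We will allow marked tips on tight strings, provided each has a way of being paid. Call a seat *loose* if it lies in a plain node and its partner has a vacancy. For example, hubs are loose.

A layout is *supported* if every tip in a plain node is marked, and every other marked tip is attached or anchored in the following sense. We give the definitions for a tip at $w^+$; those for $w^-$ are symmetric.

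- An *attached* tip is assigned to a node at $w$. That node is inner, or it is an end whose seat at $w^-$ has a vacancy. No node has two attached tips.
- An *anchored* tip is assigned a full arc $zw$ and a vacancy at $z^-$, called its *anchor*. No arc or vacancy serves two tips. The seat of the anchor is empty, or is a loose tip, or belongs to an end of an unmarked chain.

In a supported layout, the credit earned inside a plain node or an end is
$$\min\{\#\text{singles in the node},\ \#\text{vacancies in the node}\}. \tag{2}$$

**Lemma 3.2** *The half orientation $h_y$ has a supported layout of weight at least $4\sum_a y_a+\sum_v\bigl(t(v)-c(v)\bigr)$.*

**Proof:** We arrange $t(v)$ credits at each vertex $v$. Give every full arc its seats. Group the double edges at $v$ in pairs, each pair forming an inner node. At most one double edge, the *odd edge*, is left. The double edges form a forest, so the chains will be paths. At each port an even number of places remain to be grouped into seats.

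Choose $t(v)$ *active* vacancies, as follows. Take the released vacancies. If $v$ is rich, add a spare vacancy at the port $Q$ of Lemma 3.1(iii). If $v$ is short, omit one vacancy from a port that has more released vacancies than singles.

Since $t(v)\le n(v)$, at most one port $P$ has more active vacancies than singles. Let $r$ be the difference, with $r=0$ if there is no such port. Set aside $r$ active vacancies at $P$, including the spare one if it is at $P$. Also set aside $r$ singles at the opposite port. Seat each remaining active vacancy with a single of its own port, and mark the resulting tip. Lemma 3.1(i) ensures that there are enough singles.

Use the items set aside to form $\lfloor r/2\rfloor$ hubs with their empty partners. Then proceed according to the parity of $r$.

- If $r$ is odd, put the last vacancy and the last single into one node. Complete this node with the odd edge if there is one. Otherwise complete it with a further vacancy at $P$ and a further single or vacancy at the opposite port; these exist by parity. The node earns at least 1 credit.
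- If $r$ is even, complete the odd edge, if any, to an end in any way.

Group the remaining places arbitrarily. We have obtained at least $t(v)$ credits.

Every released vacancy now lies in a marked tip outside all nodes, in an empty seat, or in an end. This is clear for the active ones. If a vacancy was omitted then $t(v)=n(v)$, so every single is in a marked tip or was set aside. The singles set aside are not at the port of the omitted vacancy. Hence that vacancy does not share a seat with a single.

Suppose $v$ is rich and its active spare vacancy was not set aside. Then it lies in a marked tip $T$ at $Q$, and if $r>0$ then $P$ is opposite to $Q$. We support $T$, or replace its credit, in the first applicable way below.

*Case 1. $v$ has an inner node, or an end with a vacancy at the port opposite $Q$.* Attach $T$ to that node.

*Case 2. $v$ has an end.* Then $r$ is even, we have not counted any credit for this end, and it has a single at the port opposite $Q$. Exchange the vacancy of $T$ with the item seated next to the odd edge at $Q$. The end is now open, and its credit replaces that of $T$.

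*Case 3. $r$ is odd.* The node formed for odd $r$ has an empty seat at $P$ and a single at $Q$. By an exchange, seat the single of $T$ next to that single. The resulting hub replaces the two credits counted for $T$ and this node.

*Case 4. None of the above.* Then $v$ has no double edge. By Lemma 3.1(iii), some seat opposite $Q$ contains a single or a spare vacancy. This seat is in no node, since the only nodes at $v$ are those of hubs, whose seats opposite $Q$ hold released vacancies. Pair it with $T$ to form a plain node. If it was a tip with a released vacancy, it is now a loose tip.

It remains to support the tips that have a released vacancy and lie outside all nodes. Consider a heavy edge, with full arc $uv$ and released vacancies at $v^+$ and $u^-$.

If just one of these vacancies lies in such a tip, anchor that tip using $uv$ and the other vacancy. If both do, make the edge double, placing $vu$ in the two released vacancies. The four seats of the edge form two open ends, and we mark this new chain. Its weight $8+2+1+1$ equals the former weight $10+1+1$.

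The layout is now supported. A heavy edge contributes 12 to $4\sum_a y_a$, and we have counted it as 10. No other edge contributes more to that sum than to (1). Finally, $\sum_v c(v)$ is twice the number of heavy edges. The bound follows. □

Lemmas 3.1(ii) and 3.2 show that the expected weight is at least $8|x|$.

### 3.3 Rounding Rules

The rules come in two groups. The first group works on supported layouts. In it, a tip that appears in a plain node is marked automatically, and a tip that loses its support is unmarked.

We will use one consequence of (2). Deleting a single keeps the layout supported, and costs 4 plus at most 1 credit at each of its two seats.

**Lemma 3.3** *Suppose one of the following cases holds in a supported layout. We can find a supported layout with fewer singles and no smaller weight.*

*(a) A single joins two loose seats.*

*(b) A tight string has a tip in a plain node.*

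*(c) A tight string has a hub whose partner contains an anchor.*

*(d) A tight string has an anchored tip.*

**Proof:** In each case we assume that the earlier cases do not hold.

(a) Make the single a double edge, placing its reverse arc in vacancies of the two partners. This gains 4. The two nodes become ends, and by (2) each loses 1 credit. At most two anchors are destroyed. Any other anchors in these nodes now lie in ends of an unmarked chain. So the total loss is at most 4.

For the other cases let the string be $s_0,\dots,s_{2j}$. By symmetry its hubs are at in-ports. Each seat $s_{2i}$ is joined to a hub, so it is not loose. Hence it contains no anchor, and if it has a partner, that partner holds two singles.

We will replace the singles of the string by full arcs, dissolving the nodes whose seats become full. With $j$ full arcs, the gain of $10j$ equals the weight of the singles and hubs removed. The only other loss is at most 2, for the tips $s_0$ and $s_{2j}$.

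(b) Let $s_0$ be the tip in a plain node. Make $s_1s_2,s_3s_4,\dots$ full and delete the other singles of the string. Now $s_0$ is empty, so its partner becomes a hub. This gains the 2 credits we need.

(c) Let the hub be at $v^-$. The anchor is at $v^+$, and it serves a tip at some port $u^-$, with full arc $uv$. This tip is not on the string, since the string's seats at in-ports are hubs.

Delete the single of this tip. Replace $uv$ by $vu$, using the hub's partner and the former tip. This frees a seat at $v^-$. So both singles of the hub can be made full, and the string yields $j+1$ full arcs, a gain of 10.

We lose at most 2 for $s_0$ and $s_{2j}$, at most 6 for the deleted single, and at most 1 for a second anchor in the hub's partner. The total is at most 9.

(d) Let $s_0$ be the anchored tip, at $w^+$, with full arc $zw$ and anchor in seat $Z$ at $z^-$. Let the first single of the string be $wv$. The partner of $s_1$ contains no anchor, because (c) fails.

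Make $s_1s_2,s_3s_4,\dots$ full and delete the other singles of the string. Clear the seat $Z$, as described below. Replace $zw$ by $wz$, using $s_0$ and $Z$. This frees a seat at $w^-$. Add the full arc $vw$, using that seat and the partner of $s_1$.

Apart from clearing $Z$, we gain at least $10-2=8$. We show that clearing costs at most 8.

Dissolve the node of $Z$, if there is one, and unmark all tips attached to it or anchored in it. Besides the loss of $s_0$, already counted, this costs at most 3:

- A plain node with $\sigma$ vacancies earns $\min\{\sigma,4-\sigma\}$ and has at most $\sigma-1$ other anchors.
- An end costs at most 1 for its credit and other anchor together, and at most 1 for an attached tip.
- If $Z$ is in no node then it is empty, and has at most one other anchor.

If $Z$ contains an arc, delete that arc. This costs 4. If the arc was a single, we lose at most 1 more credit at its other seat.

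Otherwise the arc belonged to a double edge of an unmarked chain, and this edge becomes a single. Consider the node at its other endpoint. It changes from inner to an end, or from an end to plain. It gains a vacancy and a single, so by (2) it gains 1 credit. This pays for unmarking its attached tip, if any. If it becomes plain, any anchor in it lies in an empty seat or a loose tip, and so remains valid.

Thus the total cost is at most $3+4+1=8$. At most one single is created, and at least two are removed. □

The second group of rules shrinks the instance. Call a layout *clean* if it satisfies two conditions.

- (C1) Every plain node consists of a hub and its partner, and no single joins two hubs.
- (C2) Every marked tip on a tight string is attached.

Anchors play no further role.

Suppose a chain begins with edges $(z,w)$ and $(w,u)$. Suppose its end $Z$, at $z$, has a vacancy, and let $N$ be its inner node at $w$. To *contract* the chain at $Z$, do the following.

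- Remove the seats of $Z$ and $N$ from $z$ and $w$, lowering the four bounds by 1.
- Create a vertex $z'$ with $\mathrm{in}(z')=\mathrm{out}(z')=1$. It takes over $Z$, and the single in $Z$ if there is one.
- Replace $(z,w)$ and $(w,u)$ by one double edge $(z',u)$.
- Unmark the tips attached to $Z$ or $N$.

**Lemma 3.4** *A feasible partial orientation of the contracted instance yields a feasible partial orientation of the original instance with one more edge.*

**Proof:** If $(z',u)$ is oriented, orient the path $z,w,u$ in the same direction. Otherwise at most one arc meets $z'$, so a seat of $Z$ is unused. Orient $(z,w)$ so that it uses this seat and a seat of $N$. □

Accordingly we count each contraction as 10 units of weight. A contraction then gains 2, less 1 for each tip attached to $Z$ or $N$.

**Lemma 3.5** *Suppose one of the following cases holds in a clean layout. We can obtain a clean layout by a step that performs one contraction and loses no weight.*

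*(e) A chain with at least two edges has an end with a vacancy.*

*(f) A single joins a hub to a seat of an end.*

*(g) A tight string has a marked tip.*

**Proof:** Again we assume that the earlier cases do not hold.

(e) Contract the chain at that end. At most two tips are unmarked.

(f) By symmetry the single is $wv$, the end $N$ is at $w$, and the hub is at $v^-$.

First suppose the seat of $N$ at $w^-$ has a vacancy. Make $(w,v)$ double, placing $vw$ in this vacancy and in the hub's partner. Then $N$ becomes inner, and the hub's node becomes an open end. Contract the chain at this new end. We call this operation *absorbing* $wv$ into $N$.

Absorbing gains $4-1+2=5$. We may also lose the credit of $N$, a mark on its chain, and a tip attached to $N$. These total at most 4. What remains of the string of $wv$ starts at an end, so it is not tight.

Now suppose the seat of $N$ at $w^-$ holds a single. Then $N$ has no vacancy. So it earns no credit, it has no attached tip, and its chain is unmarked. Delete that single and absorb $wv$. The deletion costs 4, so it suffices to keep the layout clean while losing at most 1 credit at the other seat $s$ of the deleted single.

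- If $s$ was a tip or a seat of an end, we lose at most 1.
- If $s$ was a hub, dissolve its node and mark the new tip $s$. We lose 1. By (C1) the seat next to $s$ is not a hub, so its string is not tight.
- Otherwise $s$ becomes an unmarked tip. If its string is now tight, unmark the other tip of that string.

(g) By symmetry the marked tip $T$ is at $w^+$. It holds a single $wv$, which leads to a hub. By (C2), $T$ is attached to a node $N$. Unmark $T$.

*Case 1. $N$ is an end.* Its seat at $w^-$ has a vacancy. Exchange $wv$ with the single or vacancy in the seat of $N$ at $w^+$, and absorb $wv$. As in (f), we gain 5 and lose at most 4, including the mark on $T$. If a single has moved into $T$, its other seat is not a hub, because (f) failed. So its string is not tight.

*Case 2. $N$ is inner.* Let $(w,z)$ be one of its double edges. Delete the arc $zw$, so that $wz$ becomes a single. Exchange the places of $wz$ and $wv$ at $w^+$. Now $N$ is an end with a vacancy at $w^-$, and we absorb $wv$. The gain of 5 pays for the deleted arc and the mark on $T$.

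It remains to consider the node at $z$ that contained $(w,z)$. If it was inner, it is now an open end. Its new credit pays for unmarking its attached tip, if any. The string of $wz$ is not tight.

If it was an end, it had no vacancy, because (e) failed. So it had no credit and no attached tip. Dissolve it. Its seat at $z^+$ becomes a tip, and the next seat is not a hub, because (f) failed. Its seat at $z^-$ is next to $T$ and is not a hub. So neither string is tight. □

### 3.4 Completeness

**Proof of Theorem 1.1:** Compute the distribution of Section 3.1, and build the layout of Lemma 3.2 for each of its outcomes. One of these supported layouts has weight at least $8|x|$. Start from it.

Apply Lemma 3.3 until none of (a)–(d) holds. Hubs are loose, so no single now joins two hubs. No tip on a tight string lies in a plain node or is anchored, so every marked tip on a tight string is attached. Dissolve all plain nodes except those of hubs, keeping the marks. The weight is unchanged and the layout is clean.

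Apply Lemma 3.5 until none of (e)–(g) holds. The failure of (f), together with (C1), gives (R1). The failure of (g) gives (R2), and the failure of (e) gives (R3). So the layout is reduced.

If $m$ contractions were performed, its weight $W$ satisfies $W+10m\ge8|x|$. Lemma 2.1 orients at least $W/10$ edges, and Lemma 3.4 adds $m$ more. The total is at least $\frac45|x|$.

Each step of Lemma 3.3 lowers the number of singles, and each step of Lemma 3.5 lowers the number of edges. So the algorithm runs in polynomial time. □

## 4 Lower Bound

The lower bound of $5/4$ is due to Gabow [7]. For completeness we give an instance that attains it.

Take vertices $p,u,a,b$ and edges $(p,u),(u,a),(b,a),(b,u)$. Both bounds of $p$ and of $u$ equal 1. Vertex $a$ has $\mathrm{in}(a)=1$ and $\mathrm{out}(a)=0$. Vertex $b$ has $\mathrm{in}(b)=0$ and $\mathrm{out}(b)=1$.

The usable arcs are
$$pu,\quad up,\quad ua,\quad ba,\quad bu .$$
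Any two that are consecutive in this cyclic order share an edge or a port, so at most two can be chosen. Giving each arc the value $\frac12$ is feasible for (LP), and has value $5/2$. Together with Theorem 1.1 this determines the gap.

**Theorem 4.1** *The integrality gap of (LP), for the unweighted problem on multigraphs with arbitrary degree bounds, is exactly $5/4$.*
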